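# Pricing and Stable Revenue Sharing for Global WiFi Alliances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when local WiFi providers can run a global service together without any group of them wanting to leave. There are $n$ providers with disjoint markets and abundant capacity. Users' private values are additive across markets and arbitrarily correlated. Each user takes one plan, and every group of providers can design its own optimal tariff. First, we show that general (nonlinear) usage-based tariffs always permit a stable revenue sharing. Second, for providers with one market each, we characterize exactly which gains from cooperation can occur. The flat-rate gains can be any zero-normalized superadditive game, and the usage-based gains from the same users can be any zero-normalized totally balanced game above it. Third, we determine how unstable flat rates can be. In the worst case, the alliance can guarantee each group only a $(1+o(1))/\sqrt n$ fraction of what that group earns alone, and no fixed finite set of usage tiers does better. These worst cases let providers own many markets. With flat rates and one market each, the fraction can still be $O(\log n/\sqrt n)$. Finally, if users may combine flat-rate passes, a fraction $0.27$ can always be guaranteed, although full stability can fail.

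## 1 Introduction

A global WiFi service runs on access points that belong to many local providers. It survives only if those providers prefer it to their alternatives, and so its pricing and its revenue sharing must be designed together.

Duan, Huang, and Shou [1] studied both decisions for users with a uniformly distributed valuation. They showed that an uncongested local monopolist earns more from a flat fee than from a per-minute price. They argued that a global provider should nevertheless charge by usage, in order to keep the local providers' cooperation. They then derived the revenue shares by bargaining in each market separately.

Once a tariff spans several markets, separate agreements no longer ensure cooperation. Providers that serve the same travelers can leave together and sell a regional plan, with prices chosen for their own benefit. This leads to our first key question: *Can the revenue of a global service be shared so that no group of providers gains by leaving, and does the answer depend on the pricing scheme?*

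A flat-rate alliance needs no metering, so a small shortfall might be worth tolerating. This leads to our second key question: *How far from stable can a flat-rate alliance be, and do a few usage tiers repair it?*

We model the alliance in two stages. In Stage I, the providers choose a tariff and share its revenue. In Stage II, users choose their plans. We keep the utility function, disjoint markets, and abundant capacity of [1], with one provider in each market. We allow any bounded distribution of valuations and travel patterns. Our key results are as follows.

- *Usage-based pricing always permits a stable sharing.* In Section 3, we prove this for general nonlinear tariffs, even when departing groups can use such tariffs too. For finitely many user types, one linear program gives the shares.
- *Exact characterization of the gains from cooperation.* In Section 4, for providers with one market each, we find all pairs of flat-rate and usage-based gains that a population can generate. In particular, three flat-rate providers may have no stable sharing.
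- *A square-root law for flat rates and tiers.* In Section 5, we show that when providers may own many markets, flat-rate revenue can approximate every nonnegative superadditive game. The worst-case stability is therefore $(1+o(1))/\sqrt n$, and the same holds for every fixed finite set of tiers. For flat rates with one market per provider, we determine the worst case within a factor $O(\log n)$.
- *Impact of combinable passes.* In Section 6, we let users buy several flat-rate passes. Every group can then be paid $0.27$ of what it would earn alone with such passes, for any $n$.

The results apply to any sellers who pool costless goods for an additive buyer. Usage-based tariffs correspond to randomized mechanisms, and flat-rate tariffs to deterministic ones.

### 1.1 Related Work

Earlier work falls into three groups. The first studies resource pooling among wireless providers and obtains stable shares by duality [2], [3], following Owen [4]. Section 3 is a short argument of the same kind, with users' incentive constraints included. Its shares are built from the virtual values of Cai, Devanur, and Weinberg [5].

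The second group studies bundles of independently owned goods. The museum pass game [6] divides revenue at a given price, and Shiller and Waldfogel [7] evaluate sharing rules on survey data. Ma [8] studies a platform that pays sellers their stand-alone revenues and bundles their goods. Babaioff, Cai, and Lucier [9] study a bundler who competes with single-good sellers. To our knowledge, no earlier work determines which coalitional games optimal tariffs generate. Our characterization is an analogue of Shapley and Shubik's theorem on market games [10]. For abstract superadditive games, the $\sqrt n$ bound and its projective-plane example are due to Bachrach et al. [11]. We show that this worst case arises from pricing with additive values and no capacity limits.

The third group studies a single seller of several goods. Section 4 draws on the convex geometry of mechanisms developed in [12], [13]. Section 5 uses the separation of value scales introduced by Briest et al. [14] and Hart and Nisan [15], and examined further in [16]. Those constructions make one seller's revenue large. Ours must bound the optimal revenues of all $2^n$ groups from above and below at once. Section 6 combines the price scaling of Chawla, Teng, and Tzamos [17] with a rounding idea of Feige [18].

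### 1.2 Taxonomy

- *Local provider:* a member $i$ of $N=\{1,\dots,n\}$. It is the only provider in a finite set $M_i$ of markets, and it serves users at no cost.
- *Coalition:* a set $S\subseteq N$, owning $M_S=\bigcup_{i\in S}M_i$. We write $M=M_N$.
- *Global provider:* the operator of the alliance $N$. It owns no markets.
- *Itinerary:* the fractions $\alpha_e$ of time that a user spends in the markets $e\in M$. This covers both local users and travelers.
- *Pass:* unlimited access to a set of markets for a flat fee.
- *Game:* a real function $h$ on coalitions with $h(\emptyset)=0$. It is *zero-normalized* if it vanishes on single providers.

For a vector $z$, we write $z(S)=\sum_{i\in S}z_i$. The indicator vector of $S$ is $\mathbf 1_S$, and $a^+=\max(a,0)$.

## 2 Global WiFi Alliance

We describe the two stages in backward order.

### 2.1 Stage II: Users' Plan Choices

Let $G_e$ be the coverage of market $e$, and let $k>0$ be the elasticity parameter. As in [1], a user with valuation $\theta$ and usage levels $d_e\in[0,1]$ has utility

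$$\sum_{e\in M}\alpha_eG_e\,\theta\ln(1+kd_e)=v\cdot x,\qquad v_e=\theta\alpha_eG_e\ln(1+k),\quad x_e=\frac{\ln(1+kd_e)}{\ln(1+k)}.$$

The map $d_e\mapsto x_e$ is a bijection of $[0,1]$, so we measure usage by $x$. The value vector $v$ is private. A *population* is a finite measure with bounded support on $\mathbb R_+^M$. Up to the unit of money, every such measure comes from some joint distribution of valuations and itineraries.

A *tariff* of coalition $S$ is a compact set of plans $(x,p)$ that contains $(0,0)$. Here $p\ge0$ is a price, and $x\in[0,1]^M$ is a usage allowance that vanishes outside $M_S$. Each user takes one plan maximizing $v\cdot x-p$, breaking ties toward the higher price.

The resulting payoff $u(v)$ is convex and nonnegative, and the chosen allowance is a subgradient of $u$. Consequently, if $\psi(\theta)=u(\theta w)$ for a fixed vector $w$, then for almost every $\theta$ the user $\theta w$ pays

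$$\theta\psi'(\theta)-\psi(\theta).\tag{1}$$

### 2.2 Stage I: Providers' Tariff and Revenue Sharing

Markets are disjoint and values are additive, so a coalition's revenue does not depend on the outsiders' tariffs. We define its supremum revenue under three schemes.

- *Usage-based pricing* allows every tariff, and gives $U(S)$.
- *Tiered pricing* requires $x\in X^M$ for a fixed finite set $\{0,1\}\subseteq X\subseteq[0,1]$, and gives $F_X(S)$.
- *Flat-rate pricing* is the case $X=\{0,1\}$, and gives $F(S)$.

The market-dependent per-minute prices of [1] are special usage-based tariffs. A coalition restricted to them earns only the sum of its members' revenues.

Consider a game $h\ge0$. A sharing $z\in\mathbb R^n$ with $z(N)=h(N)$ is *$\rho$-stable* if $z(S)\ge\rho\,h(S)$ for every $S$. It is *stable*, or in the core, if this holds with $\rho=1$. Let $\rho(h)\le1$ be the largest attainable factor.

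A *fractional partition* of $S$ gives weights $\lambda_C\ge0$ to the nonempty sets $C\subseteq S$ so that $\sum_C\lambda_C\mathbf 1_C=\mathbf 1_S$. For $h\neq0$, linear programming duality gives the Bondareva–Shapley formula (see [19])

$$\rho(h)=\frac{h(N)}{\max_\lambda\sum_C\lambda_Ch(C)},\tag{2}$$

where $\lambda$ ranges over the fractional partitions of $N$.

A game is *totally balanced* if $\sum_C\lambda_Ch(C)\le h(S)$ for every $S$ and every fractional partition of $S$. It is *superadditive* if this holds for ordinary partitions.

## 3 Usage-based Pricing Always Permits a Stable Sharing

Take a fractional partition $\lambda$ of $S$ and a tariff $\mathcal T_C$ for each $C\subseteq S$. Let $S$ offer all plans

$$\sum_C\lambda_C\,(x^C,p^C),\qquad (x^C,p^C)\in\mathcal T_C.\tag{3}$$

Every allowance is at most $1$, because the weights covering its owner sum to $1$. A user's problem separates over the coalitions $C$. The revenue of (3) is therefore the weighted sum of the revenues of the $\mathcal T_C$. Taking suprema gives the following result.

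**Theorem 1.** *For every population, $U$ is totally balanced. Hence a stable sharing of the optimal usage-based revenue exists.*

For an ordinary partition, (3) keeps the allowances in $X$. Thus every $F_X$ is superadditive.

Theorem 1 and (2) also give $U(N)\ge F(N)/\rho(F)$. The right side is the least total payment that meets every coalition's flat-rate revenue. Whenever a flat-rate alliance needs a subsidy, metering raises at least that much additional revenue.

We can compute the shares when there are finitely many types $v^1,\dots,v^T$, with masses $\mu_t$. Put $(x^0,p_0)=(0,0)$. Then $U(N)$ is the maximum of $\sum_t\mu_tp_t$ over $x^t\in[0,1]^M$ and $p_t\ge0$, subject to

$$v^t\cdot x^t-p_t\ge v^t\cdot x^s-p_s\qquad(1\le t\le T,\ 0\le s\le T).$$

Let $\beta_{ts}\ge0$ be optimal multipliers of these constraints. In the Lagrangian, each price has a nonpositive coefficient, since the dual value is finite. The coefficient of $x^t$ is

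$$\phi^t=\sum_{s\ge0}\beta_{ts}v^t-\sum_{s\ge1}\beta_{st}v^s.$$

Coalition $S$ faces the same constraints with $x^t$ supported on $M_S$. Weak duality gives $U(S)\le\sum_t\sum_{e\in M_S}(\phi^t_e)^+$, and strong duality gives equality for $S=N$.

**Proposition 1.** *With finitely many types, the shares $z_i=\sum_t\sum_{e\in M_i}(\phi^t_e)^+$ are stable for $U$.*

## 4 Gains from Cooperation under the Two Schemes

Suppose that each provider owns one market, as in [1]. A coalition's gains from cooperation are

$$\Delta F(S)=F(S)-\sum_{i\in S}F(\{i\}),\qquad \Delta U(S)=U(S)-\sum_{i\in S}U(\{i\}).$$

The gains determine whether a stable sharing exists.

For a single good, a posted price is optimal among all mechanisms [20], [21]. Hence $F(\{i\})=U(\{i\})$, and so $\Delta F\le\Delta U$. By Section 3, $\Delta F$ is superadditive and $\Delta U$ is totally balanced. We show that there are no other restrictions.

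**Theorem 2.** *Let each provider own one market, and let $f,g$ be zero-normalized games. There is a population with $\Delta F=f$ and $\Delta U=g$ if and only if $f$ is superadditive, $g$ is totally balanced, and $f\le g$.*

*The population can be chosen so that all values lie in $[1,8]$ and each coalition attains $F(S)$ with a single pass for all its markets.*

The proof of Theorem 2 is given in Appendix A.

For example, take $n=3$ and let $f(S)=1$ whenever $|S|\ge2$. Let $g$ agree with $f$, except that $g(N)=3/2$. Under flat rates, every pair can gain $1$, and the three providers together gain only $1$. Every sharing is then rejected by some pair. Under usage-based pricing, giving each provider a gain of $1/2$ is stable.

In this example a flat fee is optimal for each provider alone, while the flat-rate alliance cannot hold together. This supports the contrast between local and global pricing observed in [1].

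## 5 Flat-rate and Tiered Pricing Can Be Far from Stable

The gains in Theorem 2 may be small relative to stand-alone revenues, so that theorem does not measure the size of the instability. We now prescribe the revenues themselves.

**Theorem 3.** *Fix a finite tier set $X$, a superadditive game $f\ge0$ on $n$ providers, and $\varepsilon>0$. There are finite market sets $M_1,\dots,M_n$ and a population such that*

$$|F_X(S)-f(S)|\le\varepsilon\qquad\text{for every }S\subseteq N.$$

*In this population, $\theta$ is uniform on $[0,1]$ and independent of the itinerary.*

The proof of Theorem 3 is given in Appendix B. The difficulty is that access is not scarce, so overlapping coalitions have no physical conflict. We create a conflict through users' incentives. All users share a large common component of value, and almost all profitable plans must match the best earlier plan on this component. We choose it so that a provider can help only one coalition at a time to distinguish among users.

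Theorem 3 and its construction determine the worst case.

**Theorem 4.**

*(a) Fix a finite tier set $X$. Every instance with $n$ providers has $\rho(F_X)\ge1/\sqrt n$. If providers may own any number of markets, the infimum of $\rho(F_X)$ over instances is $(1+o(1))/\sqrt n$.*

*(b) There are instances with $n$ providers, each owning one market, in which $\rho(F)=O(\log n/\sqrt n)$.*

The proof of Theorem 4 is given in Appendix C.

A flat-rate alliance may therefore need a subsidy of almost $\sqrt n$ times its revenue, whereas a usage-based alliance needs none. No fixed finite list of usage caps improves the asymptotic worst case. The populations that show this depend on $X$, and their values span many orders of magnitude.

## 6 Impact of Combinable Passes

So far, a user takes one plan from a coalition. Now let users buy any number of flat-rate passes. A set $Z$ of markets then costs $P(Z)\in[0,\infty]$, the least total price of passes covering it. The function $P$ is monotone and subadditive, with $P(\emptyset)=0$. Conversely, every such function can be offered.

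Let $F_c(S)$ be the optimal revenue in this model. It is superadditive, because disjoint coalitions can offer their passes side by side.

**Theorem 5.** *For every population and any numbers of providers and markets, $\rho(F_c)\ge0.27$. There is an instance with three single-market providers in which $\rho(F_c)<1$.*

The proof of Theorem 5 is given in Appendix D. Thus the unbounded loss in Theorem 4 depends on users being limited to one plan. The failure of exact stability does not.

## 7 Conclusion

For disjoint, uncongested markets and additive values, the pricing scheme decides whether stable cooperation can be guaranteed. General usage-based tariffs always permit it. Flat-rate gains obey no law beyond superadditivity. In the worst case, a flat-rate or tiered alliance is as unstable as any superadditive game.

Several questions remain. We have not removed the logarithmic factor in Theorem 4(b), and we do not claim that $0.27$ is the best constant in Theorem 5. It would also be useful to treat congestion and overlapping coverage. With overlapping coverage, a departing coalition's revenue depends on how the other providers respond.

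## Appendix A: Proof of Theorem 2

Section 4 proved necessity. Now let $f,g$ satisfy the conditions, and note that $0\le f\le g$. We construct a linear functional of the payoff function whose maxima are $f(S)$ and $g(S)$. We then turn this functional into a population.

### A.1 Model Tariffs

We list $m$ model tariffs: a *flat* one for each nonempty coalition, and a *metered* one for each coalition with at least two members. Let $C_j$ be the coalition of the $j$th tariff. Put $L=m+1$, and $\tau_j=L+j$ for $0\le j\le m+1$.

A flat model tariff offers $\mathbf 1_{C_j}$ at price $|C_j|\tau_j$. A metered one also offers $\frac12\mathbf 1_{\{i\}}$ at price $\tau_j/2$, where $i=\min C_j$. With $y=v-\tau_j\mathbf 1$, the respective payoff functions are

$$u_j(v)=\max\{0,\,y(C_j)\},\qquad u_j(v)=\max\{0,\,y_i/2,\,y(C_j)\}.$$

Divide $Q=[L,2L]^n$ into *cells*: the full-dimensional polytopes obtained by fixing which term attains the maximum in each $u_j$. Define the linear functionals

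$$D(u)=\sum_{\text{cells}}\big[\text{mean of }u\text{ at the vertices}-u(\text{mean of the vertices})\big],$$

$$\lambda_j(u)=\frac2{|C_j|}\Big[u\big((\tau_j+\tfrac12)\mathbf 1\big)-2u(\tau_j\mathbf 1)+u\big((\tau_j-\tfrac12)\mathbf 1\big)\Big].$$

They are nonnegative on convex functions. Also, $D(u_j)=0$, $\lambda_j(u_j)=1$, and $\lambda_l(u_j)=0$ for $l\ne j$.

**Lemma 1.** *Let $u$ be the payoff function of a tariff of $S$, and suppose $D(u)=0$. Then $\sum_j\lambda_j(u)\mathbf 1_{C_j}\le\mathbf 1_S$. If the tariff is flat-rate, then every $\lambda_j(u)$ is $0$ or $1$, and it is $0$ for metered $j$.*

*Proof.* In any cell, subtract from $u$ a supporting affine function at the mean of the vertices. The remainder is convex and nonnegative. It vanishes at every vertex because $D(u)=0$. Hence $u$ is affine on each cell, and its gradient there is an allowance of the tariff.

For $0\le j\le m$, the open segment from $\tau_j\mathbf 1$ to $\tau_{j+1}\mathbf 1$ lies in the interior of one cell. Call the gradient there $x^j$.

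For $1\le j\le m$, the cells near $\tau_j\mathbf 1$ are the regions of $u_j$. When two affine pieces share a facet, their gradients differ by a multiple of its normal. The regions of the terms $0$ and $y(C_j)$ share a facet with normal $\mathbf 1_{C_j}$. Evaluating along the diagonal identifies the multiple:

$$x^j-x^{j-1}=\lambda_j(u)\mathbf 1_{C_j}.\tag{4}$$

Summing gives $\sum_j\lambda_j(u)\mathbf 1_{C_j}=x^m-x^0\le\mathbf 1_S$. For a flat-rate tariff, (4) also gives $\lambda_j(u)\in\{0,1\}$.

For metered $j$, the forms $y_i$ and $y(C_j)$ are linearly independent. The third region is therefore full-dimensional and shares a facet with each of the other two. Its gradient $x'$ satisfies

$$x'-x^{j-1}=a\mathbf 1_{\{i\}},\qquad x^j-x'=b\big(\mathbf 1_{C_j}-\tfrac12\mathbf 1_{\{i\}}\big)$$

for some $a,b$. Comparison with (4) gives $b=\lambda_j(u)$ and $a=\lambda_j(u)/2$. For a flat-rate tariff $a$ is an integer, so $\lambda_j(u)=0$. ∎

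### A.2 A Functional with the Required Maxima

Put $c_j=f(C_j)$ for flat $j$, and $c_j=g(C_j)$ for metered $j$. For $\Gamma>0$, let

$$\Phi(u)=\sum_jc_j\lambda_j(u)-\Gamma D(u)=\sum_{v\in\mathcal V}b_v\,u(v).$$

Here $\mathcal V\subset Q$ is the finite set of points at which $D$ and the $\lambda_j$ evaluate $u$. We claim that for large $\Gamma$ and every $S$,

$$\Phi(u)\le g(S)\ \text{ for all tariffs of }S,\qquad \Phi(u)\le f(S)\ \text{ for its flat-rate tariffs}.\tag{5}$$

Suppose first that $D(u)=0$. Complete the weights in Lemma 1 to a fractional partition of $S$ by adding singletons. The first bound follows from $f\le g$ and total balancedness. For a flat-rate tariff the partition is ordinary and uses only flat $j$, so the second bound follows from superadditivity.

Now consider all vectors $(u(v))_{v\in\mathcal V}$ generated by tariffs of $S$. They are the linear image of the set of plans $(x_v,p_v)_{v\in\mathcal V}$ satisfying

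$$x_v\in[0,1]^S,\qquad p_v\ge0,\qquad v\cdot x_v-p_v\ge\max\{0,\ v\cdot x_{v'}-p_{v'}\}\quad(v,v'\in\mathcal V).$$

They therefore form a polytope. For flat-rate tariffs they form a finite union of polytopes, one for each choice of the $x_v$.

Over all $S$, these polytopes have finitely many vertices. Choose $\Gamma$ so that $\Phi\le0$ at every vertex with $D>0$. Then (5) holds at all vertices, and hence everywhere by linearity.

### A.3 The Population

For each $v\in\mathcal V$ with $b_v>0$, add users $\theta v$ with density $b_v/\theta^2$ on $\theta\in[\frac12,1]$. By (1), they pay in total

$$b_v\big[u(v)-2u(v/2)\big]\le b_vu(v).\tag{6}$$

For each $v$ with $b_v<0$, add users $\theta v$ with density $|b_v|/\theta^2$ on $[1,2]$, and a mass $|b_v|/2$ at $2v$. If $x$ is the allowance chosen at $2v$, these users pay

$$|b_v|\Big[\frac{u(2v)}2-u(v)\Big]+\frac{|b_v|}2\big[2v\cdot x-u(2v)\big]\le|b_v|\,v(S)+b_vu(v).\tag{7}$$

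Put $a_i=\sum_{v:\,b_v<0}|b_v|v_i$. Every tariff of $S$ then earns at most $a(S)+\Phi(u)$.

A model tariff with $C_j=S$ makes (6) and (7) equalities. Indeed, every coordinate of $v/2$ is below $\tau_j$, so $u_j(v/2)=0$. Every coordinate of $2v$ is above $\tau_j$, so that user chooses $\mathbf 1_S$. Since $\Phi(u_j)=c_j$, (5) gives

$$F(S)=a(S)+f(S),\qquad U(S)=a(S)+g(S),$$

and the first optimum is attained by one pass. Thus $\Delta F=f$ and $\Delta U=g$.

All values lie in $[L/2,4L]$. Multiplying values by $2/L$ and masses by $L/2$ moves them into $[1,8]$ and preserves the revenues. ∎

## Appendix B: Proof of Theorem 3

### B.1 From Revenue to a Sum of Gaps

Fix $w_1,\dots,w_T\in\mathbb R_+^M$. For allowances $x_1,\dots,x_T$, with $x_0=0$, define the gaps

$$\gamma_t=\Big(w_t\cdot x_t-\max_{0\le t'<t}w_t\cdot x_{t'}\Big)^+.$$

Let $\mathrm{Gap}(S)$ be the maximum of $\sum_t\gamma_t$ over $x_t\in X^M$ supported on $M_S$. The next lemma is a two-sided form of the construction in [14], [15].

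**Lemma 2.** *Let user class $t$ have mass $4H^{-t}$ and values $\theta H^tw_t$, with $\theta$ uniform on $[0,1]$. Then $F_X(S)\to\mathrm{Gap}(S)$ as $H\to\infty$, for every $S$.*

*Proof.* For the lower bound, take maximizing allowances, and offer $x_t$ at price $H^t\gamma_t/2$ whenever $\gamma_t>0$. For large $H$ these prices increase with $t$. A class-$t$ user with $\theta>1/2$ strictly prefers plan $t$ to all earlier plans and to $(0,0)$. Such a user pays at least $H^t\gamma_t/2$, so class $t$ yields at least $\gamma_t$.

For the upper bound, take any tariff, and put $W=\max_t\|w_t\|_1$. Let $x_t$ maximize $w_t\cdot x$ among the plans priced at most $H^tW$. Class $t$ buys only such plans. Put

$$\psi(\theta)=u(\theta H^tw_t),\qquad a=H^t\max_{t'<t}w_t\cdot x_{t'},\qquad b=H^tw_t\cdot x_t.$$

The price limits increase with $t$, so $b\ge a$ and $b-a=H^t\gamma_t$. The earlier plans give $\psi(\theta)\ge a\theta-H^{t-1}W$. The slope of $\psi$ on $[0,1]$ is at most $b$, which gives $\psi(\theta)\ge\psi(1)-b(1-\theta)$.

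Use the first bound on $[0,\frac12]$ and the second on $[\frac12,1]$. By (1), the mean payment is

$$\psi(1)-2\int_0^1\psi(\theta)\,d\theta\le\frac{b-a}4+H^{t-1}W.$$

Class $t$ therefore yields at most $\gamma_t+4W/H$. ∎

### B.2 Markets and Users

Let $\mathcal C$ be an ordered, nonempty family of nonempty coalitions, with weights $f_C>0$. Let $\mathrm{pack}(S)$ be the largest total weight of pairwise disjoint members of $\mathcal C$ contained in $S$. Fix an integer $s\ge1$, and let $\delta$ be the least distance between two tiers in $X$.

**Switches.** For each $C\in\mathcal C$ and $j\in\{1,\dots,s\}$, create a *switch* $\sigma=(C,j)$. It has a *lead* market $e_\sigma$ and a *guard* market $e'_\sigma$, both owned by a member of $C$. It also has a set $E_\sigma$ of *linked* markets, with signs, as follows.

- Each $i\in C$ owns one market that is linked only to $\sigma$, with sign $+1$.
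- Whenever $C$ precedes $C'$ and they intersect, a member of $C\cap C'$ owns two new markets $a,b$, linked to both $(C,j)$ and $(C',j)$. Their signs are $(+1,-1)$ for $(C,j)$, and $(+1,+1)$ for $(C',j)$.

Each switch has two linear forms,

$$|E_\sigma|\,x_{e_\sigma}+\sum_{e\in E_\sigma}\mathrm{sign}_\sigma(e)\,x_e\qquad\text{and}\qquad\delta x_{e_\sigma}+x_{e'_\sigma}.\tag{8}$$

Let $Y_j$ be the vector with entry $f_C$ at the lead of $(C,j)$ for each $C$, and zero elsewhere.

**Lemma 3.** *Let $x,x'\in X^M$ be supported on $M_S$. If they agree on all the forms (8), then $|Y_j\cdot(x-x')|\le\mathrm{pack}(S)$ for every $j$.*

*Proof.* Put $d=x-x'$, and suppose $d_{e_\sigma}\ne0$ for $\sigma=(C,j)$. The second form gives $0<|d_{e'_\sigma}|=\delta|d_{e_\sigma}|$. By the definition of $\delta$, this requires $|d_{e_\sigma}|=1$. Since every $|d_e|\le1$, the first form then forces

$$d_e=-\mathrm{sign}_\sigma(e)\,d_{e_\sigma}\ne0\qquad\text{for all }e\in E_\sigma.$$

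Every member of $C$ owns a linked market, so $C\subseteq S$. If the leads of two intersecting coalitions both changed at index $j$, their shared markets would satisfy $d_a=d_b$ and $d_a=-d_b$, with $d_a\neq0$. Thus the coalitions whose leads change are pairwise disjoint subsets of $S$. ∎

**The common component.** List the $J=2s|\mathcal C|$ forms as $A_1,\dots,A_J$, following the order of $\mathcal C$. Let $\eta$ and $R$ be the smallest positive and the largest difference between two values of the same form on $X^M$. Neither depends on $s$, and $\eta\le1$. Put $B=1+R/\eta$, and define the vector $\Lambda$ by

$$\Lambda\cdot x=\frac1\eta\sum_{h=1}^JB^{h-1}A_h(x).$$

Each negative sign is outweighed by a positive sign in a later form. Hence $\Lambda\ge0$. Its entries at leads are at least $1$, and $0\le\Lambda\cdot x<B^J$ on $X^M$. Moreover,

$$x,x'\in X^M\text{ either agree on all forms or satisfy }|\Lambda\cdot(x-x')|\ge1.\tag{9}$$

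To see this, let $h$ be the last index at which they differ. It contributes at least $B^{h-1}$ in absolute value. The earlier indices contribute at most $(B-1)\sum_{l<h}B^{l-1}=B^{h-1}-1$.

**Clocks and classes.** Put

$$q=s+\lceil J\log_2B\rceil,\qquad V=(q+s)\sum_Cf_C,\qquad T=2^{q+s}.$$

For each $C$, one of its members owns $2q$ further *clock* markets $(C,l,0)$ and $(C,l,1)$, for $1\le l\le q$. These appear in none of the forms.

The classes $t$ correspond to the pairs $(c,r)\in\{0,1\}^q\times\{0,1\}^s$. Classes with the same $c$ are consecutive and form an *epoch*. Within an epoch, $r$ follows a Gray code, so successive strings differ in one bit.

Let $y_t$ equal $\sum_j(2r_j-1)Y_j$, plus an entry $f_C$ at each clock market $(C,l,c_l)$. Then $\|y_t\|_1=V$. Finally, set

$$w_t=2V\Lambda+y_t.$$

This vector is nonnegative, since $y_t$ is negative only at leads.

### B.3 Lower Bound

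We show that

$$\mathrm{Gap}(C)\ge Tf_C\qquad\text{for every }C\in\mathcal C.\tag{10}$$

Choose tiers $\xi,\xi+\delta\in X$. For class $t=(c,r)$, let $x_t$ equal $1$ at the clock markets $(C,l,c_l)$. For each switch $(C,j)$, set

- the lead to $r_j$ and the guard to $\xi+\delta(1-r_j)$;
- the linked markets of sign $+1$ to $1-r_j$, and those of sign $-1$ to $r_j$.

All other entries are zero, so $x_t$ is supported on $M_C$.

The two forms of $(C,j)$ do not depend on $r_j$. The form of another switch sees at most one shared pair, which contributes either $x_a-x_b=0$ or $x_a+x_b=1$. Hence $\Lambda\cdot x_t$ is the same for all $t$.

It follows that $w_t\cdot(x_t-x_{t'})$ is $f_C$ times the Hamming distance between the strings of classes $t$ and $t'$. Also, $w_t\cdot x_t\ge qf_C$. Every gap is thus at least $f_C$, which proves (10).

### B.4 Upper Bound

We show that

$$\mathrm{Gap}(S)\le T\big(\mathrm{pack}(S)+5V2^{-s}\big)\qquad\text{for every }S.\tag{11}$$

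Fix allowances $x_t\in X^M$ supported on $M_S$. Call class $t$ *served* if $\gamma_t>0$, and define the record $\ell_t=\max_{0\le t'\le t}\Lambda\cdot x_{t'}$. Comparison with the previous record holder gives

$$\gamma_t\le\big(2V(\Lambda\cdot x_t-\ell_{t-1})+V\big)^+.\tag{12}$$

By (9), a served class has $\Lambda\cdot x_t\ge\ell_{t-1}$.

*Epochs in which the record rises.* Each rise is at least $1$, and the total rise is below $B^J$. There are thus fewer than $B^J$ such epochs. By (12), their gaps sum to at most

$$2VB^J+B^J2^sV\le2VB^J2^s\le2V2^{-s}\,T.$$

*Epochs in which the record does not rise.* Let $t_1<\dots<t_m$ be the served classes of such an epoch, if there are any. Their allowances all attain the record, so they agree on every form. By (12), $\gamma_{t_1}\le V$.

By Lemma 3, the numbers $Y_j\cdot x_{t_h}$ lie in an interval of length $\mathrm{pack}(S)$. Choose $\bar x\in[0,1]^M$ which, at the leads of index $j$, is the average of two of these allowances attaining the extreme values. This can be done for all $j$ at once, since the $Y_j$ have disjoint supports. With $z_h=x_{t_h}-\bar x$, we have

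$$|Y_j\cdot z_h|\le\mathrm{pack}(S)/2\qquad\text{for all }j,h.$$

Compare each served class with the previous one. The common component cancels, and summation by parts gives

$$\sum_{h=2}^m\gamma_{t_h}\le\sum_{h=2}^my_{t_h}\cdot(z_h-z_{h-1})=y_{t_m}\cdot z_m-y_{t_1}\cdot z_1+\sum_{h=1}^{m-1}(y_{t_h}-y_{t_{h+1}})\cdot z_h.$$

The first two terms total at most $2V$. The vector $y_{t_h}-y_{t_{h+1}}$ is a sum of $t_{h+1}-t_h$ Gray-code steps, each of the form $\pm2Y_j$. The last sum is therefore at most $2^s\mathrm{pack}(S)$.

The epoch contributes at most $2^s\mathrm{pack}(S)+3V$. There are at most $2^q$ such epochs, and (11) follows.

### B.5 Completing the Proof

The case $f=0$ is trivial. Otherwise, take $\mathcal C=\{C:f(C)>0\}$ and $f_C=f(C)$. Superadditivity and nonnegativity give $\mathrm{pack}(S)=f(S)$. By (10) and (11),

$$f(S)\le\mathrm{Gap}(S)/T\le f(S)+5V2^{-s}.$$

For fixed $f$ and $X$ we have $V=O(s)$, so the error tends to zero as $s$ grows. Apply Lemma 2 with $H$ large, and divide all masses by $T$.

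Each class has one itinerary, with $\alpha_eG_e$ proportional to $H^tw_{t,e}$. Scaling all values down and all masses up by one factor makes the $\alpha_e$ valid time fractions without changing any revenue. In every class, $\theta$ is uniform on $[0,1]$. ∎

## Appendix C: Proof of Theorem 4

*Part (a).* Every nonnegative superadditive game $h$ on $n$ players has $\rho(h)\ge1/\sqrt n$ [11, Theorem 3.5]. This applies to $F_X$.

For the converse, we use the example of [11]. By the prime number theorem, there is a prime $\kappa=(1-o(1))\sqrt n$ with $\kappa^2+\kappa+1\le n$. Identify that many providers with the points of a projective plane of order $\kappa$. Let $f(S)=1$ if $S$ contains a line, and $f(S)=0$ otherwise. Any two lines meet, so $f$ is superadditive.

Give weight $1/(\kappa+1)$ to each line and weight $1$ to each remaining provider. This fractional partition has value $(\kappa^2+\kappa+1)/(\kappa+1)>\kappa$, while $f(N)=1$. Theorem 3 with small $\varepsilon$, together with (2), gives $\rho(F_X)<1/\kappa$.

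*Part (b).* Apply the construction of Appendix B with $X=\{0,1\}$. Take as providers the edges of the complete graph on $K\ge3$ vertices. Let $\mathcal C$ consist of the $K$ stars, each with weight $1$. Any two stars meet, so $\mathrm{pack}(N)=1$.

Here $|E_\sigma|=3(K-1)$, $\eta=1$, and $B<6K$. Take $s=\lceil3\log_2K\rceil$. Then

$$J=2Ks,\qquad q=O(K\log^2K),\qquad V=O(K^2\log^2K),\qquad 5V2^{-s}=o(1).$$

The number of markets is at most $2qK+2sK+3sK^2=O(K^2\log^2K)$. By (10), (11), and Lemma 2, there is a population in which each set $M_C$ earns at least $1-o(1)$, while $M$ earns at most $1+o(1)$.

Now give every market to a separate provider. This does not change the revenue obtainable from any set of markets. Each market lies in exactly two of the sets $M_C$, so weights $1/2$ on these sets form a fractional partition. By (2),

$$\rho(F)\le\frac{2+o(1)}K.$$

For a given $n$, choose $K=\Theta(\sqrt n/\log n)$ so that there are at most $n$ markets. Give the remaining providers markets that no user values. ∎

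## Appendix D: Proof of Theorem 5

### D.1 Splitting a Coalition into Three Parts

We first show that for every partition $S=S_1\cup S_2\cup S_3$, with empty parts allowed,

$$F_c(S_1)+F_c(S_2)+F_c(S_3)\ge0.3\,F_c(S).\tag{13}$$

Let $P$ be a monotone subadditive price function of $S$, and put $P'(Z)=\sum_jP(Z\cap M_{S_j})$. Then $P\le P'\le3P$.

Let each part charge $\beta P$ on its own markets. A user $v$ then has total payoff $\psi(\beta)=\max_Z\{v(Z)-\beta P'(Z)\}$, and pays $-\beta\psi'(\beta)$ for all but finitely many $\beta$. If the user chooses $Z^*$ under $P$, then

$$\psi(0.1)\ge v(Z^*)-0.3P(Z^*),\qquad\psi(1)\le v(Z^*)-P(Z^*).$$

Draw $\beta\in[0.1,1]$ with density $1/(\beta\ln10)$. The user's expected payment is

$$\frac{\psi(0.1)-\psi(1)}{\ln10}\ge\frac{0.7}{\ln10}P(Z^*)\ge0.3P(Z^*).$$

Integrating over users and taking the supremum over $P$ proves (13).

### D.2 Rounding a Fractional Partition

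We use the following result on cuckoo hashing [22, Theorem 1.1]. Suppose that at most $0.9m$ objects independently choose three uniformly random distinct locations out of $m$. With probability tending to $1$ as $m\to\infty$, every object can be placed at one of its choices, with no two objects at the same location. (The threshold load exceeds $0.917$.)

Let $\lambda$ be a fractional partition of $N$. Make $\lfloor0.9m\lambda_C\rfloor$ copies of each coalition $C$, and let each copy choose three random locations. Each provider belongs to at most $0.9m$ copies. For large $m$, a union bound over the $n$ providers gives an outcome in which every provider can place the copies containing it at distinct locations.

Split each copy into at most three parts, according to where its members placed it. The parts at any one location are pairwise disjoint. By superadditivity, their revenues sum to at most $F_c(N)$. Summing over locations and using (13), we obtain

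$$mF_c(N)\ge0.3\sum_C\lfloor0.9m\lambda_C\rfloor F_c(C).$$

Letting $m\to\infty$ and applying (2) gives $\rho(F_c)\ge0.27$.

For the last claim, take the three-provider example of Section 4. There each coalition attains $F(S)$ with a single pass. Hence $F_c=F$, and no stable sharing exists. ∎
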